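\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{A Bai--Yin Law for Spectral Regression on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Gram matrix of $N$ spherical harmonics, filling an arbitrary set $\Lambda$ of multipoles, at $n$ independent uniform points of $\Sd$, $d\ge2$. Its smallest eigenvalue is the fraction of the sample that can be converted exactly into a Gaussian sequence model. If $N/n\to\varrho\in(0,1)$ and $|\Lambda|^d\log^2N=o(N)$, we prove that it converges to $(1-\sqrt\varrho)^2$, as for a Gaussian design. Any fixed oversampling ratio above one then gives stable recovery. For bands of consecutive multipoles the threshold is sharp, including the power of the logarithm, and the sample size needed for stability has order $N+(|\Lambda|^dN)^{1/2}\log N$. The Marchenko--Pastur law holds if and only if $|\Lambda|^d=o(N)$.

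The main tool is a variational lower bound for the sample covariance matrix of an arbitrary isotropic random vector. It yields the Bai--Yin limit for every such vector of constant length whose squared marginals are uniformly integrable at the scale $o(N/\log N)$. This scale is optimal. No bounded higher moments, small-ball condition or concentration of quadratic forms is assumed.

\medskip
\textbf{Keywords:} Spherical harmonics; Random design; Smallest eigenvalue; Bai--Yin law; Gaussian sequence model; Matrix martingales.

\medskip
\textbf{MSC (2020):} 60B20; 62G08; 42C10; 62B15
\end{abstract}

\section{Introduction}

Spherical harmonics diagonalize every isotropic Gaussian prior on $\Sd$. Durastanti \cite{Dur26} builds on this fact a spectral theory of Bayesian regression, in which a uniform random design is taken to diagonalize the likelihood as well, so that the data become a Gaussian sequence model. That reduction replaces the empirical Gram matrix $G_n$ of the $N$ retained harmonics by the identity. It is not exact in finite samples, since $\E\tr(G_n-I)^2=N(N-1)/n$. An asymptotic version over Sobolev balls of smoothness above $d/2$ is due to Kroll \cite{Kro25}.

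What survives exactly is measured by one number. A sample of size $n$ can be transformed into the sequence model with noise variance $\sigma^2/m$ if and only if $m\le n\lmin(G_n)$. The same eigenvalue bounds the posterior covariance under every Gaussian prior and governs the stability of least squares. The matrix Chernoff inequality keeps it away from zero when $n\gtrsim N\log N$ \cite{CDL13,Tro12}. For a design with independent Gaussian entries, the law of Bai and Yin \cite{BY93} gives the limit $(1-\sqrt\varrho)^2$ as soon as $N/n\to\varrho<1$.

We show that the harmonic multiplicities emphasized in \cite{Dur26} decide which behavior occurs on the sphere. For a set $\Lambda$ of multipoles, the relevant quantity is
\[
\kappa_\Lambda=\bigl(|\Lambda|^dN\bigr)^{1/2}.
\]
If $n\gg\kappa_\Lambda\log N$, the Bai--Yin value is attained. If $\Lambda$ is a band and $n\ll\kappa_\Lambda\log N$, the smallest eigenvalue tends to zero, because some narrow beam of harmonics misses the sample. For $W$ consecutive multipoles ending at $L$ on $\mathbb S^2$, with $N/n\to\varrho\in(0,1)$, there are three regimes.
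\begin{center}
\begin{tabular}{ccc}
\toprule
Width of the band & Marchenko--Pastur law & Limit of $\lmin(G_n)$\\
\midrule
$W\ll L/\log^2L$ & holds & $(1-\sqrt\varrho)^2$\\
$L/\log^2L\ll W\ll L$ & holds & $0$\\
$W\simeq L$ & fails & $0$\\
\bottomrule
\end{tabular}
\end{center}

The first line requires a new result on random matrices, which is the main contribution of the paper. Known bounds without a logarithm assume bounded moments or a small-ball condition for the marginals of the feature vector \cite{KM15,Oli16,SV13,Yas15}. The exact edge was obtained by Tikhomirov \cite{Tik15} for independent identically distributed entries of finite variance. Chafa\"{\i} and Tikhomirov \cite{CT18} extended it to dependent entries, assuming uniformly integrable squared marginals and a tail condition on all projections of large rank. These hypotheses fail already for one multipole, since the normalized harmonic $\operatorname{Re}(x_1+ix_2)^\ell$ tends to zero in measure. Theorem~\ref{thm:main} only asks for uniform integrability at the scale $o(n/\log N)$.

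Two other lines of work are close to ours. Tropp \cite{Tro25} compares the smallest eigenvalue with that of a Gaussian matrix, with an error governed by the fourth moment of the marginals times $(\log N)/n$. His theorem allows growing moments, but for Gaussian vectors the comparison matrix has edge $1-2\sqrt\varrho$, which is positive only if $n>4N$. The theory of intrinsic freeness \cite{BBvH23,BvH24} gives exact edges when the summands are small, which here requires $n/N$ to exceed a power of $\log N$. As for the bulk of the spectrum, a Marchenko--Pastur law for monochromatic waves at random points was predicted in \cite{SG11}, and related limit laws for subsampled incoherent frames are proved in \cite{Kun23}.

Our proof starts from the barrier method of Batson, Spielman and Srivastava \cite{BSS12}, adapted to random vectors in \cite{CT18,SV13}. It also uses the idea of following a resolvent along random characteristics \cite{vSW19}. The new ingredients are a matrix-valued barrier that slows down in directions where the sample is deficient, and a bound on the total delay obtained by integrating the resolvent in its spectral parameter. Only time averages have to be controlled, and this is what gives the optimal logarithm.

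\paragraph{Plan of the paper.}
Section~\ref{sec:preli} fixes notation and states the results we use. Section~\ref{sec:sphere} contains the theorems on the sphere and their statistical consequences. Section~\ref{sec:variational} gives the variational bound for general random vectors. The proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:preli}

We write $a\lesssim b$ if $a\le Cb$, and $a\simeq b$ if also $b\lesssim a$. Unless stated otherwise, the constants depend only on $d$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the order on symmetric matrices.

\subsection{Harmonic Structure of the Design}

\paragraph{Multipoles and the Gram matrix.}
Let $d\ge2$ and give $\Sd$ its uniform probability measure. The eigenspace $\cH_\ell$ of $-\Delta_{\Sd}$ with eigenvalue $\lambda_\ell=\ell(\ell+d-1)$ has dimension $M_{d,\ell}\simeq(1+\ell)^{d-1}$ and a real orthonormal basis $\{Y_{\ell,m}\}$. For a finite nonempty set $\Lambda\subset\{0,1,\dots\}$, put
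\[
\cH_\Lambda=\bigoplus_{\ell\in\Lambda}\cH_\ell,\qquad
N=\dim\cH_\Lambda,\qquad
\Phi(x)=\bigl(Y_{\ell,m}(x)\bigr)_{\ell\in\Lambda,\,m\le M_{d,\ell}}\in\mathbb R^N .
\]
The addition formula gives $|\Phi(x)|^2=N$. For independent uniform points $x_1,\dots,x_n$, the Gram matrix is
\[
G_n=\frac1n\sum_{i=1}^n\Phi(x_i)\Phi(x_i)^\top .
\]
We call $\Lambda$ a \emph{band} if $\Lambda=\{L-W+1,\dots,L\}$ with $L\ge1$ and $1\le W\le L+1$. In that case
\begin{equation}\label{eq:band}
N\simeq WL^{d-1},\qquad \kappa_\Lambda\simeq W(LW)^{(d-1)/2}\simeq N(W/L)^{(d-1)/2}.
\end{equation}

\paragraph{Concentration of eigenfunctions.}
Sogge's inequality \cite{Sog86} states that
\begin{equation}\label{eq:sogge}
\|g\|_{L^p}\lesssim(1+\ell)^{1/p}\|g\|_{L^2},\qquad g\in\cH_\ell,\qquad p=\frac{2(d+1)}{d-1}.
\end{equation}

\subsection{Random Matrices}

\paragraph{The Marchenko--Pastur law.}
For $\varrho\in(0,1)$, the Marchenko--Pastur law $\mathrm{MP}_\varrho$ has support $[(1-\sqrt\varrho)^2,(1+\sqrt\varrho)^2]$. It is characterized by the fact that, for each $b>0$, the number $m(b)=\int(b+t/\varrho)^{-1}\,\mathrm{MP}_\varrho(dt)$ is the unique positive solution of
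\begin{equation}\label{eq:mp}
bm+\frac1\varrho\,\frac m{1+m}=1;
\end{equation}
see \cite{MP67}. We say that this law holds for $G_n$ if the empirical distribution of its eigenvalues converges weakly, in probability, to $\mathrm{MP}_\varrho$.

\paragraph{Matrix exponentials.}
For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Y$, Lieb's concavity theorem gives
\begin{equation}\label{eq:lieb}
\E\tr\exp(H+Y)\le\tr\exp\bigl(H+\log\E e^{Y}\bigr);
\end{equation}
see \cite{Tro12}. We use \eqref{eq:lieb} to build supermartingales, as in \cite{Tro11}. We also use that $\tr\exp$ is monotone for $\preceq$ and that $\log M\preceq M-I$ for $M\succ0$.

\section{Spectral Regression on the Sphere}\label{sec:sphere}

In all asymptotic statements, $d$ is fixed while $\Lambda$ and $n$ vary so that $N\to\infty$.

\subsection{The spectrum of the design}

\begin{theorem}[Bai--Yin law and its threshold]\label{thm:edge}
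Let $d\ge2$.
\begin{enumerate}
\item[(i)] For every $\Lambda$, $n\ge N$ and $u\ge1$, with probability at least $1-4Ne^{-u}$,
\[
\lmin(G_n)\ge\Bigl(1-\sqrt{N/n}\Bigr)^2-C_d\Bigl(\frac{\kappa_\Lambda u}{n}\Bigr)^{2/(d+9)}.
\]
\item[(ii)] If $N/n\to\varrho\in(0,1)$ and $\kappa_\Lambda\log N=o(n)$, then $\lmin(G_n)\to(1-\sqrt\varrho)^2$ in probability.
\item[(iii)] If $\Lambda$ is a band and $n=o(\kappa_\Lambda\log N)$, then $\lmin(G_n)\to0$ in probability.
\end{enumerate}
\end{theorem}

By (i) and (iii), for bands the least sample size with $\Prob(\lmin(G_n)\ge1/2)\ge1/2$ has order
\[
N+\kappa_\Lambda\log N\simeq N\bigl\{1+(W/L)^{(d-1)/2}\log N\bigr\}.
\]
This is $N\log N$ for the full range $\{0,\dots,L\}$ and $N$ for a single multipole. The bulk of the spectrum has a different threshold, which we identify for arbitrary sets of multipoles.

\begin{theorem}[Marchenko--Pastur law]\label{thm:bulk}
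Let $d\ge2$ and $N/n\to\varrho\in(0,1)$. The Marchenko--Pastur law holds for $G_n$ if and only if $|\Lambda|^d=o(N)$.
\end{theorem}

\subsection{Sequence representation and posterior covariance}

Consider the observations $y_i=f_0(x_i)+\varepsilon_i$, where the errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design. Given the design, let $m_n$ be the supremum of the numbers $m>0$ for which some Markov kernel maps the law of $(y_1,\dots,y_n)$ exactly to that of
\begin{equation}\label{eq:sequence}
\bm a+\frac{\sigma}{\sqrt m}\,\bm\xi,\qquad \bm\xi\sim\mathcal N(0,I_N),
\end{equation}
for every $f_0=\bm a^\top\Phi\in\cH_\Lambda$. Set $m_n=0$ if there is no such $m$.

\begin{corollary}[Exact sequence representation and risks]\label{cor:stat}
We have $m_n=n\lmin(G_n)$. In particular, $m_n/n$ tends in probability to $(1-\sqrt\varrho)^2$ in case (ii) of Theorem~\ref{thm:edge}, and to zero in case (iii). In case (ii), fix $0<\lambda<(1-\sqrt\varrho)^2$ and let $\Omega=\{\lmin(G_n)\ge\lambda\}$, so that $\Prob(\Omega)\to1$. Then the following hold.
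\begin{enumerate}
\item[(a)] On $\Omega$, simultaneously for all positive prior spectra $(C_\ell)_{\ell\in\Lambda}$, the posterior covariance $\Gamma_n$ of the coefficients satisfies
\[
\Gamma_n\preceq\operatorname{diag}\Bigl(\frac{C_\ell\sigma^2}{\lambda nC_\ell+\sigma^2}\Bigr).
\]
\item[(b)] For the flat spectrum $C_\ell=v/N$, with $v>0$ fixed, the Bayes risk $\tr\Gamma_n$ converges in probability to the positive solution $\mathcal R$ of
\[
\frac1{\mathcal R}=\frac1v+\frac{1}{\varrho(\sigma^2+\mathcal R)}.
\]
\item[(c)] If $f_0\in L^2(\Sd)$ is at distance $\delta$ from $\cH_\Lambda$, the least-squares estimator $\hat f$ in $\cH_\Lambda$ satisfies
\[
\E\bigl[\|\hat f-f_0\|_{L^2}^2\mathbf 1_\Omega\bigr]\le\delta^2+\frac{N}{n\lambda^2}(\sigma^2+\delta^2).
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Correction of the diagonal formula]
The diagonal posterior of \cite{Dur26} would give the equation in (b) with $\sigma^2$ in place of $\sigma^2+\mathcal R$. The part of the signal that remains unresolved therefore acts as additional noise. The corrected equation is the self-consistent approximation to the learning curve studied in \cite{SH02}, which is asymptotically exact in this setting.
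\end{remark}

\section{Variational Bound for Sample Covariance Matrices}\label{sec:variational}

This section does not involve the sphere. Let $X$ be a random vector in $\mathbb R^N$ that is isotropic, meaning $\E XX^\top=I$. Let $X_1,\dots,X_n$ be independent copies and $G_n=n^{-1}\sum_iX_iX_i^\top$. Define
\[
\eta(K)=\sup_{|v|=1}\E\bigl(\langle v,X\rangle^2-K\bigr)_+,\qquad
K_4=\sup_{|v|=1}\E\langle v,X\rangle^4 .
\]

\begin{theorem}[Variational lower bound]\label{thm:main}
Let $X$ be isotropic, let $K,u\ge1$, and let $R\succ0$ be deterministic. With probability at least $1-4Ne^{-u}$,
\[
G_n\succeq\E\Bigl[\frac{XX^\top}{1+X^\top RX}\Bigr]-\frac{R^{-1}}n
-\Bigl\{\eta(K)+50\Bigl(\frac{Ku}n\Bigr)^{1/5}\Bigr\}I .
\]
\end{theorem}

The optimization over $R$ is a Poisson analogue of Lehner's formula for the edge of an operator-valued semicircular element \cite{Leh99}. Suppose that $|X|^2=N$ and $r=\sqrt{N/n}<1$. Then
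\begin{equation}\label{eq:scalar}
R=\frac{r}{N(1-r)}I\qquad\text{gives}\qquad
\E\Bigl[\frac{XX^\top}{1+X^\top RX}\Bigr]-\frac{R^{-1}}n=(1-r)^2I .
\end{equation}

\begin{corollary}[Bai--Yin law without bounded moments]\label{cor:BY}
Consider isotropic vectors $X=X^{(N)}$ with $|X|^2=N$, and let $N\to\infty$ with $N/n\to\varrho\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\eta(\epsilon N)\to0$ for every $\epsilon>0$, the Marchenko--Pastur law holds for $G_n$.
\item[(ii)] If $\eta(\epsilon N/\log N)\to0$ for every $\epsilon>0$, then $\lmin(G_n)\to(1-\sqrt\varrho)^2$ in probability.
\end{enumerate}
\end{corollary}

Under fourth moments, the same construction gives an error proportional to the deviation itself. This is useful when $n$ is much larger than $N$.

\begin{theorem}[Fourth-moment form]\label{thm:fourth}
Let $X$ be isotropic and $u\ge1$. Suppose that $\E[|X|^2XX^\top]\preceq DI$ and $K_4u\le D\le n$. With probability at least $1-2Ne^{-u}$,
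\[
\lmin(G_n)\ge\Bigl(1-\sqrt{D/n}\Bigr)^2-60\sqrt{D/n}\,\Bigl(\frac{K_4u}{D}\Bigr)^{1/5}.
\]
\end{theorem}

\begin{remark}[Relation to the literature]
Put $D_0=\|\E|X|^2XX^\top\|$. Taking $D=\max(D_0,K_4u)$ gives
\[
\lmin(G_n)\ge1-62\sqrt{(D_0+K_4u)/n}.
\]
Since $D_0\le K_4N$, this contains Oliveira's bound \cite{Oli16} up to constants. Since $K_4\le D_0\le\operatorname{ess\,sup}|X|^2$, it also contains the usual lower-tail matrix Chernoff bound for isotropic vectors, again up to constants.
\end{remark}

\begin{remark}[Optimality and scope]
The scale $N/\log N$ in Corollary~\ref{cor:BY}(ii) cannot be replaced by one of larger order. This follows from Theorem~\ref{thm:edge}(iii) and the estimate \eqref{eq:eta} below. We do not determine the limit in the critical window $n\simeq\kappa_\Lambda\log N$, and we do not claim that the exponents $1/5$ and $2/(d+9)$ are optimal. The largest eigenvalue, which is sensitive to clusters of design points, is not treated.
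\end{remark}

\section{Proofs}\label{sec:proofs}

We first construct the barrier. For $q\ge0$ and $M\succeq0$, write
\[
\psi(q)=\frac q{1+q},\qquad
U(M)=\E\bigl[\psi(X^\top MX)XX^\top\bigr]=I-\E\Bigl[\frac{XX^\top}{1+X^\top MX}\Bigr].
\]
The map $U$ is monotone, $0\preceq U(M)\preceq I$, and $U(tM)\preceq tU(M)$ for $t\ge1$.

Fix $s\in(0,1]$, $\tau>0$ and $\eta\ge0$. Put $\gamma=2/s$, and let $0\prec R\preceq\gamma^{-1}I$. Starting from $A_0=R^{-1}$, define
\begin{equation}\label{eq:recursion}
\begin{gathered}
V_k=(1-\eta-2\tau)I-(1+3s)U(A_k^{-1})-\gamma A_k^{-1},\\
B_k=A_k-V_k,\qquad A_{k+1}=B_k+X_{k+1}X_{k+1}^\top .
\end{gathered}
\end{equation}
Here $V_k$ is the velocity of the barrier and $A_k$ is its distance from $\sum_{i\le k}X_iX_i^\top$.

\begin{lemma}[Average delay of the barrier]\label{lem:barrier}
For all $k$ we have $A_k\succeq\gamma I$ and $B_k\succeq\gamma I$. Moreover,
\begin{equation}\label{eq:master}
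G_n\succeq(1-\eta-2\tau)I-\frac{R^{-1}}n-\frac1n\sum_{k=0}^{n-1}\bigl\{(1+3s)U(A_k^{-1})+\gamma A_k^{-1}\bigr\}.
\end{equation}
For $u\ge1$, each of the following holds with probability at least $1-2Ne^{-u}$.
\begin{enumerate}
\item[(a)] If $\cT$ is a fixed linear map on symmetric matrices with $0\preceq\cT(M)\preceq K_\cT(\tr M)I$ for all $M\succeq0$, then
\[
\frac1n\sum_{k=0}^{n-1}\cT(A_k^{-1})\preceq(1+2s)\Bigl(\|\cT(R)\|+\frac{K_\cT u}{2s^2\tau n}\Bigr)I .
\]
\item[(b)] If $\eta=\eta(K)$ and $\eta+2\tau\le1$, then
\[
\frac1n\sum_{k=0}^{n-1}U(A_k^{-1})\preceq(1+17s)\Bigl(U(R)+\frac{4Ku}{s\tau^2n}I\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\E_k$ for expectation given $X_1,\dots,X_k$.

\medskip
\textit{Step 1: The barrier is never crossed.}
If $A_k\succeq\gamma I$, then
\[
B_k\succeq A_k-I+\gamma A_k^{-1}\succeq\gamma I,
\]
because $t-1+\gamma/t-\gamma=(t-\gamma)(1-1/t)\ge0$ for $t\ge\gamma$. Since $A_{k+1}\succeq B_k$, the first claim follows by induction. The identity $nG_n=A_n-A_0+\sum_{k<n}V_k$ gives \eqref{eq:master}.

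\medskip
\textit{Step 2: Increments of the resolvent.}
For $b\ge0$, put $P_{k,b}=(A_k+bI)^{-1}$ and $Q_{k,b}=(B_k+bI)^{-1}$. We have $B_k+bI\succeq A_k+bI-I\succeq(1-s/2)(A_k+bI)$, so
\begin{equation}\label{eq:PQ}
P_{k+1,b}\preceq Q_{k,b}\preceq(1+s)P_{k,b}.
\end{equation}
Let
\[
Z_k=\frac{X_{k+1}X_{k+1}^\top}{1+X_{k+1}^\top Q_{k,0}X_{k+1}},\qquad U_k=U(Q_{k,0}),
\]
so that $\E_kZ_k=I-U_k$. By \eqref{eq:PQ} and $(1+s)^2\le1+3s$,
\begin{equation}\label{eq:slack}
V_k+(\eta+2\tau)I\preceq I-(1+s)U_k .
\end{equation}
The Sherman--Morrison formula and $Q_{k,b}\preceq Q_{k,0}$ give $P_{k+1,b}\preceq Q_{k,b}-Q_{k,b}Z_kQ_{k,b}$. With the indices $k,b$ omitted, the resolvent identity gives $P=Q-QVQ+QVPVQ\succeq Q-QVQ$. Hence
\begin{equation}\label{eq:increment}
P_{k+1,b}-P_{k,b}\preceq Q_{k,b}(V_k-Z_k)Q_{k,b}.
\end{equation}
Put $a=s\tau n$. Below, $\nu$ is either the point mass at $a$ or the uniform probability measure on $[0,a]$.

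\medskip
\textit{Step 3: A matrix supermartingale.}
Define
\[
F_k=\int P_{k,b}\,\nu(db),\qquad \cL_k(M)=\int Q_{k,b}MQ_{k,b}\,\nu(db),\qquad Y_k=\cT\cL_k(Z_k).
\]
The map $\cT\cL_k$ preserves the order, so $Y_k\succeq0$. For both choices of $\nu$ and all $t>0$ we have $\int(t+b)^{-2}\nu(db)\le1/(at)$. Thus $\cL_k(I)\preceq Q_{k,0}/a$, and
\[
\|Y_k\|\le K_\cT\tr\bigl(Z_k\cL_k(I)\bigr)\le\frac{K_\cT}a\,\psi(X_{k+1}^\top Q_{k,0}X_{k+1}).
\]
Since $Y_k^2\preceq\|Y_k\|Y_k$ and $Z_k\preceq X_{k+1}X_{k+1}^\top$, we obtain
\[
\E_kY_k=\cT\cL_k(I-U_k),\qquad \E_kY_k^2\preceq\frac{K_\cT}a\,\cT\cL_k(U_k).
\]
Take $\theta=2sa/K_\cT$. The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$, together with \eqref{eq:slack}, yields
\[
\log\E_ke^{-\theta Y_k}\preceq-\theta\,\cT\cL_k\bigl(I-(1+s)U_k\bigr)\preceq-\theta\,\cT\cL_k(V_k+\tau I).
\]
Set $\Xi_k=\sum_{j<k}\{\cT\cL_j(V_j+\tau I)-Y_j\}$. By \eqref{eq:lieb}, $\tr e^{\theta\Xi_k}$ is a nonnegative supermartingale starting at $N$. By the maximal inequality, with probability at least $1-Ne^{-u}$ we have $\Xi_k\preceq(u/\theta)I$ for all $k$. On this event, integrate \eqref{eq:increment} against $\nu$, apply $\cT$, and sum. Since $F_0\preceq R$, we get, for all $k$,
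\begin{equation}\label{eq:H}
\cT(F_k)+\tau\sum_{j<k}\cT\cL_j(I)\preceq HI,\qquad H=\|\cT(R)\|+\frac{K_\cT u}{2sa}.
\end{equation}

\medskip
\textit{Step 4: Proof of (a).}
Assume \eqref{eq:H} for both measures. The point mass gives $\cT(P_{k,a})\preceq HI$ for all $k$. For the uniform measure, $\cL_j(I)=(Q_{j,0}-Q_{j,a})/a$, so
\[
\sum_{j<n}\cT(Q_{j,0}-Q_{j,a})\preceq\frac a\tau HI=snHI .
\]
By \eqref{eq:PQ}, $A_{j+1}^{-1}\preceq(1+s)P_{j,a}+(Q_{j,0}-Q_{j,a})$. Also $\cT(A_0^{-1})\preceq HI$. Applying $\cT$ and summing proves (a).

\medskip
\textit{Step 5: A scalar supermartingale.}
Assume the hypotheses of (b). Then $-V_k\preceq5I$, so $B_k+bI\preceq4(A_k+bI)$. Fix $x\in\mathbb R^N$ and put $p_{k,b}=x^\top P_{k,b}x$ and $q_{k,b}=x^\top Q_{k,b}x$. We have $q_{k,b}\le2p_{k,b}$ and $p_{k,b}\le4q_{k,b}$. As $\psi'(t)=(1+t)^{-2}$,
\begin{equation}\label{eq:psi}
\tfrac1{16}\psi'(q_{k,b})\le\psi'(p_{k,b})\le4\psi'(q_{k,b}).
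\end{equation}
Define
\[
f_k=\int\psi(p_{k,b})\,\nu(db),\qquad
M_k=\int\psi'(p_{k,b})\,Q_{k,b}xx^\top Q_{k,b}\,\nu(db),\qquad \mu_k=\tr M_k .
\]
For the uniform measure, \eqref{eq:psi} and $\partial_bq_{k,b}=-x^\top Q_{k,b}^2x$ give
\begin{equation}\label{eq:mu}
\frac{\psi(q_{k,0})-\psi(q_{k,a})}{16a}\le\mu_k\le\frac4a .
\end{equation}
The upper bound also holds for the point mass, since $Q_{k,a}^2\preceq Q_{k,a}/a$ and $q\psi'(q)\le1$.

By concavity of $\psi$ and \eqref{eq:increment},
\[
f_{k+1}-f_k\le\tr(M_kV_k)-J_k,\qquad J_k=\min\{\tr(M_kZ_k),\,K\mu_k\}\ge0 .
\]
Diagonalizing $M_k$ and using convexity of $t\mapsto(t-K)_+$, we find
\[
\E_k\bigl(X_{k+1}^\top M_kX_{k+1}-K\mu_k\bigr)_+\le\eta\mu_k .
\]
Since $\tr(M_kZ_k)\le X_{k+1}^\top M_kX_{k+1}$, this and \eqref{eq:slack} imply
\[
\E_kJ_k\ge\tr\bigl(M_k(I-U_k)\bigr)-\eta\mu_k\ge\tr(M_kV_k)+2\tau\mu_k .
\]
Moreover, $\E_kJ_k^2\le K\mu_k\E_kJ_k\le K\mu_k^2\le4K\mu_k/a$. With $\vartheta=\tau a/(2K)$ it follows that
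\[
\E_k\exp\{\vartheta(f_{k+1}-f_k+\tau\mu_k)\}
\le\exp\{-\vartheta\tau\mu_k+2\vartheta^2K\mu_k/a\}=1 .
\]
Let $\xi(x)\ge0$ be the maximum of $\vartheta(f_k-f_0+\tau\sum_{j<k}\mu_j)$ over $0\le k\le n$ and over the two measures. The maximal inequality gives
\begin{equation}\label{eq:xi}
\Prob(\xi(x)>t)\le2e^{-t},\qquad t\ge0 .
\end{equation}

\medskip
\textit{Step 6: Proof of (b).}
Put $H(x)=\psi(x^\top Rx)+\xi(x)/\vartheta$, and note that $f_0\le\psi(x^\top Rx)$. The point mass gives $\psi(p_{k,a})\le H(x)$ for all $k\le n$. The uniform measure and \eqref{eq:mu} give
\[
\sum_{k<n}\{\psi(q_{k,0})-\psi(q_{k,a})\}\le\frac{16a}\tau H(x)=16snH(x).
\]
By \eqref{eq:PQ}, $\psi(p_{k+1,0})\le\psi(q_{k,0})$ and $\psi(q_{k,a})\le(1+s)\psi(p_{k,a})$. Hence, for every $x$,
\begin{equation}\label{eq:pointwise}
\frac1n\sum_{k<n}\psi(x^\top A_k^{-1}x)\le(1+17s)H(x).
\end{equation}
Let $\pi$ be the law of $X$. By \eqref{eq:xi}, the variable $\int|x|^2(\xi(x)-u)_+\,\pi(dx)$ has mean at most $2Ne^{-u}$. It is therefore at most $u$ with probability at least $1-2Ne^{-u}$. On that event, isotropy gives $\int\xi(x)xx^\top\pi(dx)\preceq2uI$. Multiplying \eqref{eq:pointwise} by $xx^\top$ and integrating against $\pi$ proves (b).
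\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s=\tau=(Ku/n)^{1/5}$ and $\eta=\eta(K)$. We may assume $s\le1/4$ and $\eta+2s\le1$, since otherwise the asserted lower bound is negative semidefinite. Run \eqref{eq:recursion} with $R'=(R^{-1}+s^{-2}I)^{-1}$ in place of $R$. This is allowed because $R'\preceq s^2I\preceq\gamma^{-1}I$. We have $U(R')\preceq U(R)$ and, since $ns^5\ge1$, also $(R')^{-1}/n\preceq R^{-1}/n+s^3I$.

Apply Lemma~\ref{lem:barrier}(a) to $\cT(M)=\gamma M$, with $K_\cT=\gamma$, and apply Lemma~\ref{lem:barrier}(b). With probability at least $1-4Ne^{-u}$,
\[
\frac1n\sum_{k<n}\gamma A_k^{-1}\preceq3s(1+2s)I,\qquad
\frac1n\sum_{k<n}U(A_k^{-1})\preceq(1+17s)\bigl(U(R)+4s^2I\bigr).
\]
Insert these bounds in \eqref{eq:master}. Using $(1+3s)(1+17s)\le1+33s$ and $U(R)\preceq I$, we get
\[
G_n\succeq I-U(R)-R^{-1}/n-(\eta+50s)I. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourth}]
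Put $r=\sqrt{D/n}$, $c=1-r$ and $s=(K_4u/D)^{1/5}\le1$. Since $K_4u\ge1$, we have $D\ge s^{-5}$. Run \eqref{eq:recursion} with $\eta=0$, $\tau=sr$ and $R^{-1}=nr(c+2s)I$. This is allowed because $nr(c+2s)\ge2sD\ge\gamma$. Define
\[
\cT(M)=c^2\,\E\bigl[(X^\top MX)XX^\top\bigr]+\gamma M .
\]
The identity $r^2+c^2q-\psi(q)=(r-cq)^2/(1+q)$ shows that $U(M)+\gamma M\preceq r^2I+\cT(M)$ for $M\succeq0$.

By the Cauchy--Schwarz inequality, $\|\cT(M)\|\le(K_4+\gamma)\tr M$ for $M\succeq0$, so we may take $K_\cT=3K_4/s$. Since $\gamma\le4s^2D$,
\[
\|\cT(R)\|\le\frac{c^2D+\gamma}{nr(c+2s)}\le r(c+2s),\qquad \frac{K_\cT u}{2s^2\tau n}=\frac32sr .
\]
By Lemma~\ref{lem:barrier}(a) and \eqref{eq:master}, with the stated probability $\lmin(G_n)$ is at least
\[
1-2sr-r(c+2s)-(1+3s)\bigl\{r^2+(1+2s)r(c+\tfrac72s)\bigr\}\ge1-r^2-2rc-60sr .
\]
Finally, $1-r^2-2rc=(1-r)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:BY}]
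\textit{Step 1: Variance of the resolvent.}
Since $\langle v,X\rangle^2\le N$ for unit $v$, we have $K_4\le K+N\eta(K)$ for every $K$. The hypothesis of (i) thus gives $K_4=o(N)$. Fix $b>0$, put $e_i=X_i/\sqrt N$ and $Q=(bI+\sum_ie_ie_i^\top)^{-1}$, and let $Q^{(i)}$ be the same matrix with $e_i$ omitted. For a unit vector $w$, the Efron--Stein inequality and the Sherman--Morrison formula give
\[
\operatorname{Var}(w^\top Qw)\le\sum_{i=1}^n\E\bigl(w^\top Q^{(i)}e_i\bigr)^4\le\frac{nK_4}{N^2b^4}=:\delta_N\to0 .
\]
The same bound holds for $Q'=Q^{(n)}$. Let $\bar Q=\E Q'$. The same formula gives $\|\E Q-\bar Q\|\le1/(Nb^2)$.

\medskip
\textit{Step 2: The limiting equation.}
By exchangeability,
\[
I=b\,\E Q+n\,\E\frac{e_ne_n^\top Q'}{1+e_n^\top Q'e_n}.
\]
Replace $Q'$ by $\bar Q$ in the denominator. Tested on unit vectors $v,w$, the error is at most
\[
n\,\E\bigl[|v^\top e_n|\,|e_n^\top(Q'-\bar Q)e_n|\,|e_n^\top Q'w|\bigr]
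\le n\Bigl(\frac{\delta_N}N\Bigr)^{1/2}\Bigl(\frac1{Nb^2}\Bigr)^{1/2}\to0,
\]
by the Cauchy--Schwarz inequality and the independence of $e_n$ and $Q'$. Hence, in operator norm,
\[
\bar Q=\Bigl(bI+n\,\E\frac{e_ne_n^\top}{1+e_n^\top\bar Qe_n}\Bigr)^{-1}+o(1).
\]
Let $m_-\le m_+$ be the extreme eigenvalues of $\bar Q$. As $|e_n|=1$ and $\E e_ne_n^\top=I/N$, we obtain
\[
bm_++\varrho^{-1}\psi(m_+)\le1+o(1),\qquad bm_-+\varrho^{-1}\psi(m_-)\ge1-o(1).
\]
The left side of \eqref{eq:mp} is strictly increasing in $m$, so $m_\pm\to m(b)$. The variance of $N^{-1}\tr Q$ is at most $\delta_N$. Thus $N^{-1}\tr Q\to m(b)$ in probability for every $b>0$, which proves (i).

\medskip
\textit{Step 3: The edge.}
The hypothesis of (ii) implies that of (i), so $\lmin(G_n)\le(1-\sqrt\varrho)^2+o_\Prob(1)$. For the lower bound, use Theorem~\ref{thm:main} and \eqref{eq:scalar} with $u=2\log N$ and $K=\epsilon N/\log N$. Then let $N\to\infty$ and $\epsilon\to0$.
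\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
\textit{Step 1: Uniform integrability.}
The vector $X=\Phi(x_1)$ is isotropic with $|X|^2=N$. Its marginals are the functions $g\in\cH_\Lambda$ of unit $L^2$ norm. By \eqref{eq:sogge} and the triangle, Cauchy--Schwarz and H\"older inequalities,
\[
\|g\|_{L^p}^2\lesssim\sum_{\ell\in\Lambda}(1+\ell)^{\frac{d-1}{d+1}}
\lesssim\sum_{\ell\in\Lambda}M_{d,\ell}^{\frac1{d+1}}
\le\bigl(|\Lambda|^dN\bigr)^{\frac1{d+1}} .
\]
Since $(g^2-K)_+\le|g|^pK^{1-p/2}$ and $p/2-1=2/(d-1)$,
\begin{equation}\label{eq:eta}
\eta(K)\lesssim(\kappa_\Lambda/K)^{2/(d-1)}.
\end{equation}
Part (ii) now follows from Corollary~\ref{cor:BY}. For (i), we may assume $n>N$ and $\epsilon:=\kappa_\Lambda u/n\le1$. Apply Theorem~\ref{thm:main} and \eqref{eq:scalar} with $K=\kappa_\Lambda\epsilon^{-(d-1)/(d+9)}$. Both error terms are $O(\epsilon^{2/(d+9)})$.

\medskip
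\textit{Step 2: A concentrated beam.}
We prove (iii) with a version of Knapp's example. We may assume $n\ge N$, since otherwise $G_n$ is singular. Then \eqref{eq:band} gives $(L/W)^{(d-1)/2}=o(\log L)$, so $W\ge\sqrt L$ eventually. Use the coordinates
\[
x=\bigl(\sqrt{1-|z|^2}\cos\phi,\ \sqrt{1-|z|^2}\sin\phi,\ z\bigr),\qquad z\in\mathbb R^{d-1},\ |z|<1 .
\]
The uniform measure is a constant multiple of $d\phi\,dz$, and
\[
\Delta_{\Sd}=(1-|z|^2)^{-1}\partial_\phi^2+\operatorname{div}_z\bigl((I-zz^\top)\nabla_z\bigr).
\]
Fix $T\ge1$ and a nonzero smooth function $\chi$ supported in the open unit ball of $\mathbb R^d$. Put $\ell_*=L-\lfloor W/2\rfloor$, $\omega=\lambda_{\ell_*}^{1/2}$, and
\[
h=e^{i\omega\phi}\chi(\phi/\alpha,z/\beta),\qquad \alpha=T/W,\qquad\beta=\sqrt{T/(LW)} .
\]
For large $N$, direct differentiation gives
\[
\|(\Delta_{\Sd}+\omega^2)h\|_{L^2}\lesssim\bigl(L^2\beta^2+L/\alpha+\alpha^{-2}+\beta^{-2}\bigr)\|h\|_{L^2}\lesssim\frac{LW}T\|h\|_{L^2}.
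\]
For $\ell\notin\Lambda$ we have $|\lambda_\ell-\omega^2|\ge LW/4$. The projection $g$ of $h$ onto the complexification of $\cH_\Lambda$ therefore satisfies $\|g-h\|_{L^2}\lesssim T^{-1}\|h\|_{L^2}$. Take $T$ large and normalize $\|g\|_{L^2}=1$. If $E$ is the support of $h$ and $\mu$ is its measure, then
\begin{equation}\label{eq:beam}
\int_{E^c}|g|^2\lesssim T^{-2},\qquad \mu\lesssim\alpha\beta^{d-1}\lesssim T^{(d+1)/2}/\kappa_\Lambda .
\end{equation}

\medskip
\textit{Step 3: Some beam misses the sample.}
Rotations in $\phi$ give $J=\lfloor\pi/\alpha\rfloor\ge\sqrt L/T$ copies $(g_j,E_j)$ with disjoint sets $E_j$. Let $S$ be the number of these sets that contain no design point. By \eqref{eq:beam}, $n\mu=o(\log L)$, so $\E S=J(1-\mu)^n\to\infty$. Since $(1-2\mu)^n\le(1-\mu)^{2n}$, we have $\operatorname{Var}S\le\E S$. Thus $S>\E S/2$ with probability tending to one.

Fix $\epsilon>0$. Let $S'$ be the number of $j$ for which $E_j$ contains no design point and $n^{-1}\sum_i|g_j(x_i)|^2>\epsilon$. Given that $E_j$ contains no design point, the points are uniform on $E_j^c$. So \eqref{eq:beam} and Markov's inequality give $\E S'\lesssim\E S/(\epsilon T^2)$. If $\lmin(G_n)>\epsilon$, then $S'=S$. Hence
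\[
\limsup\Prob(\lmin(G_n)>\epsilon)\le\limsup\Prob(S'>\E S/2)\lesssim\frac1{\epsilon T^2}.
\]
Letting $T\to\infty$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
The condition $|\Lambda|^d=o(N)$ means $\kappa_\Lambda=o(N)$. It is sufficient by \eqref{eq:eta} and Corollary~\ref{cor:BY}(i).

Conversely, suppose that $|\Lambda|^d\ge cN$ along a subsequence. Constants may now depend on $c$ and $\varrho$. Let $\Lambda'$ consist of the $\lceil|\Lambda|/2\rceil$ smallest elements of $\Lambda$, with maximum $\ell'$, and let $N'=\dim\cH_{\Lambda'}$. Then $N'\gtrsim|\Lambda|^d\gtrsim N$. Also $|\Lambda|(1+\ell')^{d-1}\lesssim N$, so $\ell'\lesssim N^{1/d}$.

The reproducing kernel of $\cH_{\Lambda'}$ is an even trigonometric polynomial of degree $\ell'$ in the geodesic distance. Its modulus attains the maximum $N'$ at zero. By Bernstein's inequality, it is at least $N'/2$ at distances up to $1/\ell'$.

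Choose $\simeq N$ disjoint caps of measure $\simeq1/N$ and diameter at most $1/\ell'$. For any fixed $k$, the expected number of caps containing at least $k$ design points is at least $c_kN$, with $c_k>0$. The matrix $\mathbf Z=(n^{-1}\Phi(x_i)^\top\Phi(x_j))_{i,j}$ has the same nonzero eigenvalues as $G_n$, and it dominates the corresponding matrix for $\Lambda'$. For each such cap, the normalized indicator $w\in\mathbb R^n$ of its points therefore satisfies
\[
w^\top\mathbf Zw\ge\frac{kN'}{2n}\ge5
\]
if $k$ is a large constant. These vectors are orthonormal. By convexity of $t\mapsto(t-4)_+$, we get $\E\tr(G_n-4I)_+\ge c_kN$.

On the other hand, $N^{-1}\E\tr G_n^2=1+(N-1)/n$ is bounded and $\mathrm{MP}_\varrho$ is supported in $[0,4]$. The Marchenko--Pastur law would thus force $N^{-1}\E\tr(G_n-4I)_+\to0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
The formula for $m_n$ is a case of the comparison of linear normal experiments \cite{HT74}, and we recall the argument. If $nG_n\succeq mI$, add to the least-squares coefficients an independent centered Gaussian vector with covariance $\sigma^2\{m^{-1}I-(nG_n)^{-1}\}$. The result has the law \eqref{eq:sequence}. Conversely, a Markov kernel cannot increase the Kullback--Leibler divergence between the parameters $\bm a$ and $0$. Hence $m|\bm a|^2\le n\bm a^\top G_n\bm a$ for all $\bm a$.

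Gaussian conjugacy gives $\Gamma_n=\{\operatorname{diag}(C_\ell^{-1})+nG_n/\sigma^2\}^{-1}$, which proves (a). For the flat spectrum, $\tr\Gamma_n=\sigma^2N^{-1}\tr(bI+nG_n/N)^{-1}$ with $b=\sigma^2/v$. This converges to $\sigma^2m(b)$ by Theorem~\ref{thm:bulk}, and \eqref{eq:mp} gives (b).

For (c), let $g$ be the component of $f_0$ orthogonal to $\cH_\Lambda$. The error in the coefficients is
\[
G_n^{-1}\,\frac1n\sum_{i=1}^n\bigl(g(x_i)+\varepsilon_i\bigr)\Phi(x_i).
\]
The summands are independent and centered, with second moment $N(\delta^2+\sigma^2)$, and $\|G_n^{-1}\|\le1/\lambda$ on $\Omega$.
\end{proof}

\end{document}
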